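# Multilevel CNNs for Parametric PDEs at Sublogarithmic Cost per Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural network (CNN) that emulates a multilevel iteration needs $O(N\log(1/\varepsilon))$ operations to solve a planar diffusion problem with $N$ unknowns to accuracy $\varepsilon$. Heiß, Gühring and Eigel remove the logarithm for their ML-Net at discretization accuracy, under a regularity assumption. We ask what a forward pass costs without that assumption. We prove that the multigrid schemes they emulate then need the full logarithm, whereas CNNs do not. For all uniformly elliptic coefficients, $O(N\log(1/\varepsilon)^{0.272})$ operations suffice. With ordinary matrix multiplication the exponent is $1/2+o(1)$. For Hölder continuous coefficients, every algebraic accuracy is reached with the optimal $O(N)$ operations.

Our networks emulate a deterministic algorithm without branching or division, so the bounds also apply to the arithmetic complexity of the finite element system. To our knowledge, this is the first solver for rough coefficients whose cost is provably linear in $N$ and sublinear in the number of correct digits.

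## 1 Introduction

Neural surrogates for parametric partial differential equations (PDEs) are evaluated many times, so the cost of one evaluation matters. For a CNN this cost differs from the number of weights, because a kernel is applied at every pixel of its grid.

The model problem of this paper is

$$-\operatorname{div}\big(\kappa(\mathbf y,\cdot)\nabla u\big)=f\ \text{ in }D=(0,1)^2,\qquad u=0\ \text{ on }\partial D,\tag{1}$$

with $1\le\kappa\le K$, discretized on a mesh of width $h$. Heiß, Gühring and Eigel (2023), cited below as [HGE], approximate its finite element (FE) solution by two architectures, a sequence of UNets and the ML-Net. At accuracy $\varepsilon=h$, both have $O(\log(1/h)^2)$ weights. Their analysis separates the two only by the cost of a forward pass, reported as $O(h^{-2}\log(1/h))$ and $O(h^{-2})$, respectively [HGE, Remark 10].

The second count assumes that the correction on level $\ell$ has size $O(2^{-\ell})$. This fails for rough coefficients, including the cookie problems in their experiments. Even for smooth data, it removes the logarithm only down to the discretization error, while their trained networks reproduce the FE solution much more accurately than that. We therefore ask:

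*Without decay of the corrections, must a forward pass spend a fixed amount of work per unknown on every additional digit?*

The answer is no. With $N=h^{-2}$, our contributions are as follows.

- *Multigrid:* The algorithms emulated in [HGE] need $\Omega(N\log(1/\varepsilon))$ operations for rough coefficients, even for $f\equiv1$ (Proposition 5).
- *Rough coefficients:* A different multilevel CNN needs only $O(N\log(1/\varepsilon)^{0.272})$ operations, including all work that depends on $\kappa$. For $\varepsilon=h^r$ it still has $O(\log(1/h)^2)$ weights (Theorem 6).
- *Hölder coefficients:* For every fixed $r$ and all right-hand sides, accuracy $h^r$ costs $O(N)$ operations (Theorem 8).

No bound depends on the dimension of $\mathbf y$.

### 1.1 Related Work

Schütte and Eigel (2024) extend [HGE] to adaptive meshes. Fan et al. (2018) and Sittoni et al. (2026) model networks on hierarchical matrices.

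For rough coefficients, the best operation counts that we know are $O(N\log(1/\varepsilon))$ by multilevel preconditioning (Bramble et al., 1990; Oswald, 1994) and $O(N^{\omega/2})$ by nested dissection (George, 1973; Lipton et al., 1979). Here $\omega$ is an exponent of matrix multiplication. The bounds for gamblets (Owhadi, 2017) and graph Laplacian solvers (Jambulapati and Sidford, 2021) are at least linear in $\log(1/\varepsilon)$. For constant coefficients, marching solves the system in $O(N)$ exact operations (Bank and Rose, 1977).

Closest to our construction is nested dissection with compressed separators (Xia et al., 2009; Ho and Ying, 2016), which is also used as a preconditioner. Its operation counts assume that certain numerical ranks are small. We stop the elimination at a block size determined by $\varepsilon$, compress at several precisions, and prove the rank bound that is needed.

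Several ingredients are borrowed. Recursive refinement with doubling precision is due to Kiełbasiński (1981), and multilevel preconditioning of an interface to Tong et al. (1991). Our rank estimate combines the nested layers of Bebendorf and Hackbusch (2003) with Widman's hole filling and a determinant form of Horn's singular value inequality. Our compression is a subspace iteration (see Halko et al., 2011) in which total positivity replaces randomness. Theorem 8 combines marching, Poisson preconditioning (Concus and Golub, 1973), and the idea behind multigrid of the second kind (Hackbusch, 1985).

### 1.2 Outline

Section 2 fixes the discretization and the cost model, and Section 3 recalls substructuring. The network is described in Section 4 and the results are stated in Section 5. Section 6 concludes. The proofs are in Appendix A.

## 2 Problem setting

### 2.1 Discretization

Let $V_1\subset\dots\subset V_L\subset H_0^1(D)$ be the P1 spaces on the uniform square meshes of width $2^{-\ell}$, with diagonals in direction $(1,1)$. Put $h=2^{-L}$ and $N=h^{-2}$. We label the finest nodes by $\{0,\dots,2^L\}^2$ and identify FE functions with their nodal vectors. Logarithms are to base 2.

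The coefficient is given by values in $[1,K]$ at all nodes, and $\kappa_h$ is their interpolant. Since the triangles are right-angled, the stiffness matrix $A$ satisfies

$$v^TAv=\sum_e c_e(\nabla_ev)^2,\qquad 1\le c_e\le K.\tag{2}$$

The sum runs over the horizontal and vertical edges not contained in $\partial D$. Here $\nabla_ev$ is the difference of $v$ along $e$, and $c_e$ is the mean of $\kappa_h$ over the two triangles at $e$. We write $A_{\mathbf 1}$ for the matrix with $\kappa\equiv1$, and

$$|v|_1=\|\nabla v\|_{L^2},\qquad \|v\|_A^2=v^TAv,\qquad \|\mathbf f\|_*=\max_{|v|_1=1}\mathbf f^Tv.$$

**Definition 1.** A map $\Psi$ is an *$\varepsilon$-solver* for a class of coefficients if $|\Psi(\kappa,\mathbf f)-A^{-1}\mathbf f|_1\le\varepsilon$ for every $\kappa$ in the class and every load vector with $\|\mathbf f\|_*\le1$.

### 2.2 Networks and their cost

As in [HGE], a CNN is a computational graph of plain, strided and transpose-strided convolutions, with zero padding, skip connections and a pointwise activation $\varrho$. We keep their assumption that $\varrho$ is $C^3$ near a point where $\varrho''\ne0$. We also use pixel un-shuffling, which turns $b\times b$ patches into $b^2$ channels, and its inverse.

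Each of our convolutions joins two single channels and has a kernel of bounded size. Only connections present in the graph are counted. We denote the number of weights by $M(\Psi)$. The number of additions, multiplications and activations in a forward pass is $\operatorname{Op}(\Psi)$. A shuffle is charged $b^2$ weights and one operation per entry.

## 3 A primer on substructuring

Let $b\le 1/h$ be a power of two, and cut the grid into blocks $Q$ of $b\times b$ cells. A block has interior nodes $Q^\circ$ and a boundary cycle $\partial Q$ of $4b$ nodes. Let $\mathcal E_Q$ be the set of edges with an endpoint in $Q^\circ$. The symmetric *response matrix* $\Lambda_Q$ is defined by

$$g^T\Lambda_Qg=\min\Big\{\sum_{e\in\mathcal E_Q}c_e(\nabla_eu)^2:\ u=g\text{ on }\partial Q\Big\}.$$

It annihilates constants. Extending $g$ by zero shows that its spectral norm is at most $K$.

The *skeleton* $\Sigma$ consists of the nodes in $D$ that lie on block boundaries. Eliminating all other unknowns gives the Schur complement $S$, with

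$$v^TSv=\sum_{e\text{ on a block side}}c_e(\nabla_ev)^2+\sum_Qv|_{\partial Q}^T\,\Lambda_Q\,v|_{\partial Q}.\tag{3}$$

Let $G$ be block diagonal with blocks $G_Q=A[Q^\circ,Q^\circ]^{-1}$, and zero on $\Sigma$. Let $E_0$ extend a skeleton vector into each $Q^\circ$ by its mean over $\partial Q$. Then $E=(\mathrm{Id}-GA)E_0$ is the discrete harmonic extension, and block elimination gives

$$A^{-1}=G+ES^{-1}E^T,\qquad \|Ev\|_A=\|v\|_S,\qquad A^{-1}[\Sigma,\Sigma]=S^{-1}.\tag{4}$$

We use the following known results.

**Theorem 2** (Bramble et al., 1990; Dahmen and Kunoth, 1992; Oswald, 1994). *Let $P_\ell$ be the matrix of the embedding $V_\ell\to V_L$, and let $\mathcal C=\sum_{\ell=1}^LP_\ell P_\ell^T$. There are absolute constants $c_1,c_2>0$ with $c_1A_{\mathbf 1}^{-1}\le\mathcal C\le c_2A_{\mathbf 1}^{-1}$.*

**Theorem 3.**

*(i) (Curtis et al., 1998, Theorem 4.2.) Let $\Lambda$ be the response matrix of a resistor network drawn without crossings in a disc, with its boundary nodes on the circle. Let $I,J$ be disjoint arcs of boundary nodes, each listed in order. For each $j$, all nonzero $j\times j$ minors of $\Lambda[I,J]$ have the same sign.*

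*(ii) (Gantmacher and Krein; see Karp, 2017, Theorem 1.1.) Suppose that $W\in\mathbb R^{s\times j}$ has rank $j$ and that its nonzero $j\times j$ minors have the same sign. Then every vector in its range changes sign at most $j-1$ times, zeros being ignored.*

Part (i) applies to $\Lambda_Q$, in which the four corners only contribute zero rows and columns.

## 4 Methodology of substructuring networks

The network un-shuffles its input, so that each block becomes one pixel. It then emulates four steps.

**Step 1: Eliminating the interiors.** Nested dissection in each block yields $\Lambda_Q$ and a factorization of $G_Q$. Reciprocals are replaced by Newton iterations, so we obtain a close approximation $\tilde G$ of $G$.

**Step 2: Compressing the responses.** For $q=q_0,q_1,\dots,q_{\log b}$, we build a data-sparse matrix $S_q$ that approximates $S$ with relative error $2^{-q}$. Here $q_0$ is a constant and $q_j=2^j+3$ for $j\ge1$.

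**Step 3: Doubling the precision on the skeleton.** With $\mathcal C_\Sigma=\mathcal C[\Sigma,\Sigma]/(c_2K)$ and a constant $m_0$, set

$$X_0=\sum_{i=0}^{m_0-1}(\mathrm{Id}-\mathcal C_\Sigma S_{q_0})^i\,\mathcal C_\Sigma,\qquad X_j=2X_{j-1}-X_{j-1}S_{q_j}X_{j-1}.\tag{5}$$

These matrices are applied to vectors recursively and are never formed.

**Step 4: Refining on the full grid.** Starting from $u=0$, repeat $u\leftarrow u+B(\mathbf f-Au)$, where

$$B=\tilde G+(\mathrm{Id}-\tilde GA)\,E_0X_{\log b}E_0^T\,(\mathrm{Id}-A\tilde G).\tag{6}$$

**Remark 4.** The source of the saving is easiest to see if logarithms of $b$ are ignored. A product with $S_q$ costs $q/b$ operations per unknown and is needed once for every $q$ bits gained. One application of $B$ therefore gains $b$ bits at the price of one V-cycle. Steps 1 and 2 cost $b^{\omega-2}$ per unknown, and we choose $b$ to minimize $b^{\omega-2}+\log(1/\varepsilon)/b$.

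## 5 Theoretical analysis

We first show that the logarithm cannot be removed by a better analysis of the existing constructions.

Consider a procedure that starts from $\mathbf f$ and forms new vectors by linear combinations and matrix-vector products. We call it a *Galerkin scheme with $m$ fine-grid products* if at most $m$ of these products are with $A$, and all other matrices and scalars depend on $\kappa$ only through the coarse matrices $P_\ell^TAP_\ell$, $\ell<L$. Both algorithms emulated in [HGE, Corollaries 8 and 9] are of this kind.

**Proposition 5.** *Let $K>1$ and $f\equiv1$. There are $c,h_0>0$, depending only on $K$, such that the following holds for $h\le h_0$. If a Galerkin scheme with $m$ fine-grid products has error at most $\varepsilon$ in $|\cdot|_1$ for all coefficients with values in $[1,K]$, then $m\ge c\log(1/\varepsilon)-2$.*

Now fix $\omega\in(2,3]$ such that a recursive bilinear algorithm multiplies $s\times s$ matrices in $O(s^\omega)$ operations. Ordinary multiplication gives $\omega=3$, and $\omega=2.372$ is admissible (Alman et al., 2025). Our main result is the following.

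**Theorem 6.** *Let $\beta=(\omega-2)/(\omega-1)$ and $\nu=\log(1/\varepsilon)$, and assume $2\le\nu\le1/h$. There is a CNN $\Psi$ such that*

*(i) $\Psi$ is an $\varepsilon$-solver for all coefficients with values in $[1,K]$;*

*(ii) $\operatorname{Op}(\Psi)\le CN\,\nu^{\beta}\log^2\nu$;*

*(iii) $M(\Psi)\le C\big(\nu L+\nu^{2-\beta}\log^2\nu\big)$.*

*The constant $C$ depends only on $K$ and $\omega$.*

**Remark 7.** For $\omega=3$ we have $\beta=1/2$, and for $\omega=2.372$ we have $\beta<0.272$. For $\varepsilon=h^r$ with $r$ fixed, the theorem gives

$$\operatorname{Op}(\Psi)=O\big(h^{-2}\log(1/h)^{0.272}\big),\qquad M(\Psi)=O\big(\log(1/h)^2\big).$$

The weight bound of [HGE] is thus preserved. The underlying algorithm uses only (2), so it applies to every five-point system with edge weights in $[1,K]$.

Any Hölder continuity of the coefficient removes the remaining factor, with no assumption on the right-hand side.

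**Theorem 8.** *Let $0<\alpha\le1$, $r>0$ and $L\ge2$. There is a CNN $\Psi$ such that*

*(i) $\Psi$ is an $h^r$-solver for all $\kappa:\overline D\to[1,K]$ with $|\kappa(x)-\kappa(x')|\le K|x-x'|^\alpha$;*

*(ii) $\operatorname{Op}(\Psi)\le CN$;*

*(iii) $M(\Psi)\le CL^2\log^4L$.*

*The constant $C$ depends only on $K$, $\alpha$ and $r$.*

**Remark 9.** The operation count in Theorem 8 is optimal, since the output has about $N$ entries. We do not know whether the exponent in Theorem 6 is optimal. By that theorem, any lower bound $\Omega(N\nu^c)$ with $c>0$ would prove that the exponent of matrix multiplication exceeds 2.

## 6 Conclusion

Without regularity, the multigrid schemes behind ML-Net pay for every digit on the finest grid. A CNN can avoid this by first computing the response of small blocks and then gaining most digits on their boundaries.

Our results concern exact real arithmetic with unrestricted weights, as do those of [HGE]. We make no claim about rounding errors, bit complexity or training. The proof uses planarity in an essential way, and the three-dimensional case remains open.

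## References

- J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
- R. Bank, D. Rose. Marching algorithms for elliptic boundary value problems I. *SIAM J. Numer. Anal.* 14, 1977.
- M. Bebendorf, W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 2003.
- J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.* 55, 1990.
- P. Concus, G. Golub. Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations. *SIAM J. Numer. Anal.* 10, 1973.
- E. Curtis, D. Ingerman, J. Morrow. Circular planar graphs and resistor networks. *Linear Algebra Appl.* 283, 1998.
- W. Dahmen, A. Kunoth. Multilevel preconditioning. *Numer. Math.* 63, 1992.
- Y. Fan, L. Lin, L. Ying, L. Zepeda-Núñez. A multiscale neural network based on hierarchical matrices. arXiv:1807.01883, 2018.
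- A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10, 1973.
- W. Hackbusch. *Multi-Grid Methods and Applications*. Springer, 1985.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
- [HGE] C. Heiß, I. Gühring, M. Eigel. Multilevel CNNs for parametric PDEs. arXiv:2304.00388, 2023.
- K. Ho, L. Ying. Hierarchical interpolative factorization for elliptic operators: differential equations. *Comm. Pure Appl. Math.* 69, 2016.
- A. Jambulapati, A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. *SODA*, 2021.
- S. Karp. Sign variation, the Grassmannian, and total positivity. *J. Combin. Theory Ser. A* 145, 2017.
- A. Kiełbasiński. Iterative refinement for linear systems in variable-precision arithmetic. *BIT* 21, 1981.
- R. Lipton, D. Rose, R. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16, 1979.
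- P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.
- H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.* 59, 2017.
- J. Schütte, M. Eigel. Multilevel CNNs for parametric PDEs based on adaptive finite elements. arXiv:2408.10838, 2024.
- P. Sittoni, E. Zangrando, A. Casulli, N. Guglielmi, F. Tudisco. Neural-HSS: hierarchical semi-separable neural PDE solver. arXiv:2602.18248, 2026.
- V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.
- C. Tong, T. Chan, C.-C. Kuo. A domain decomposition preconditioner based on a change to a multilevel nodal basis. *SIAM J. Sci. Stat. Comput.* 12, 1991.
- J. Xia, S. Chandrasekaran, M. Gu, X. Li. Superfast multifrontal method for large structured linear systems of equations. *SIAM J. Matrix Anal. Appl.* 31, 2009.

## Appendix A. Proofs for Section 5

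### A.1 Notation and block programs

We write $\|\cdot\|$ for the Euclidean and spectral norms. The $k$-th singular value is $\sigma_k$, taken to be zero beyond the size of the matrix. Constants depend only on $K$ and $\omega$, and in the proof of Theorem 8 also on $\alpha$ and $r$.

A *block program* is a fixed sequence of steps run in all blocks simultaneously. A step does one of three things:

- it forms an affine combination of two earlier values;
- it forms the product of two earlier values;
- it copies an earlier value from one of the eight adjacent blocks, giving zero if that block does not exist.

**Lemma 10.** *A block program of length $T\ge b^2$ can be approximated to any accuracy, uniformly on a compact set of inputs, by a CNN with $O(T)$ weights and $O(NT/b^2)$ operations. The same holds for compositions with further convolutions and pointwise products, whose costs add.*

**Proof.** The weights $c_e$ are convolutions of the nodal values of $\kappa$. Store them and $\mathbf f$ as arrays indexed by $\{0,\dots,2^L-1\}^2$, and un-shuffle. Each value of the program is then one channel with $N/b^2$ pixels.

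Affine steps and copies are convolutions. Copying the constant 1 from a neighbour gives the masks that set values on $\partial D$ to zero. A pointwise product is approximated arbitrarily well on bounded sets by a CNN of fixed size [HGE, Corollary 13]. Such approximation is preserved under finite compositions of continuous maps [HGE, Lemma 20]. ∎

It therefore suffices to construct exact programs with error $\varepsilon/2$. We allow reciprocals temporarily and remove them in Lemma 14. Recursive block elimination inverts a positive definite $s\times s$ matrix in $O(s^\omega)$ steps (Strassen, 1969). Exactly $s$ of these steps are reciprocals, and their arguments lie between the extreme eigenvalues.

### A.2 Building blocks

**Lemma 11** (Nested dissection). *The matrix $\Lambda_Q$ can be computed in $O(b^\omega)$ steps, of which $O(b^2)$ are reciprocals of numbers in $[b^{-2},8K]$. Afterwards $G_Q$ can be applied in $O(b^2\log b)$ steps without reciprocals.*

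**Proof.** To obtain the response matrix of a square of side $s$, add those of its four quarters and the edges of the separating cross. Then eliminate the $2s-3$ interior nodes of the cross. The total cost is $\sum_s(b/s)^2O(s^\omega)=O(b^\omega)$, summed over powers of two.

Each inverted matrix is a Schur complement of a principal submatrix of $A[Q^\circ,Q^\circ]$, so its spectrum lies in $[b^{-2},8K]$. Forward and backward substitution with the stored matrices costs $\sum_s(b/s)^2O(s^2)=O(b^2\log b)$. ∎

Two arcs $I,J\subset\partial Q$ of $s$ nodes each are called *separated* if their distance in the maximum norm is at least $4s$. We need the numerical rank of $\Lambda_Q[I,J]$ to be linear in the number of bits.

**Lemma 12.** *If $I$ and $J$ are separated, then $\sigma_k(\Lambda_Q[I,J])\le Ce^{-ck}$ for all $k$.*

**Proof.** Fix $x_0\in I$ and put $\rho(x)=|x-x_0|_\infty$. For $g\in\mathbb R^J$, let $u$ be the energy minimizer with boundary values $g$ on $J$ and zero elsewhere. Define the quadratic forms

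$$a_t(g)=\sum_{e\in\mathcal E_Q,\ e\subset\{\rho\le t\}}c_e(\nabla_eu)^2.$$

They increase with $t$. Each nonzero entry of $\Lambda_Q[I,J]g$ is the flux through a single edge, so

$$\|\Lambda_Q[I,J]g\|^2\le Ka_s(g),\qquad a_t(g)\le K\|g\|^2.\tag{7}$$

*One layer.* Let $t\ge s$ and $w\ge1$ be integers with $t+w\le2s$, and set $\chi=\min\{1,(\rho-t)_+/w\}$. The function $\chi u$ has the same boundary values as $u$. It vanishes on the edges counted in $a_t$ and equals $u$ on the edges not counted in $a_{t+w}$.

Every other edge has an endpoint $y$ in the ring $\mathcal R=\{t<\rho\le t+w\}$, and $|\nabla_e(\chi u)|\le|\nabla_eu|+|u(y)|/w$. Since $u$ is the minimizer and vanishes on $\mathcal R\cap\partial Q$,

$$a_{t+w}\le2(a_{t+w}-a_t)+8Kw^{-2}\sum_{y\in\mathcal R\cap Q^\circ}u(y)^2.$$

The ring consists of four strips of width $w$ and length at most $5s$. Hence $\mathcal R\cap Q^\circ$ splits into at most $24s/w$ rectangles with at most $w$ nodes per side. If $u$ has mean zero on each rectangle, the discrete Poincaré inequality bounds the last sum by $w^2(a_{t+w}-a_t)$. With $\theta=1-1/(2+8K)$, we conclude that

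$$a_t\le\theta a_{t+w}\quad\text{on a subspace of codimension at most }24s/w.\tag{8}$$

*Many layers.* We may assume $48\le k\le s$ and $\sigma_k>0$. Take $w=\lceil48s/k\rceil$ and $m=\lfloor s/w\rfloor\ge k/98$. Restrict all forms to the span of the first $k$ right singular vectors. There they are positive definite for $t\ge s$, by (7).

All eigenvalues of $a_t$ relative to $a_{t+w}$ are at most 1. By (8), at least $k/2$ of them are at most $\theta$. Thus $\det a_t\le\theta^{k/2}\det a_{t+w}$. Applying this $m$ times and using (7) gives

$$(\sigma_k^2/K)^k\le\det a_s\le\theta^{mk/2}K^k.$$

Hence $\sigma_k\le K\theta^{k/392}$. ∎

A block program cannot pivot, so it needs one compression formula that works for all coefficients. Theorem 3 provides such a formula.

**Lemma 13.** *Let $Z\in\mathbb R^{s\times s}$ satisfy $\|Z\|\le K$, and suppose that its nonzero minors of any given order have the same sign. Let $1\le k\le s$, $0<\delta\le1/2$ and $\sigma_{k+1}(Z)\le\delta$. Put $\gamma=(2s+1)^k$, and let $t$ be the least power of two with $2^t\ge\gamma^2/\delta$. Define $R\in\mathbb R^{s\times k}$ by $R_{il}=i^{l-1}$, and*

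$$F=\big(\mathrm{Id}-\delta^2(Z^TZ+\delta^2\mathrm{Id})^{-1}\big)^t,\qquad Y=FR,\qquad U=ZY(Y^TY+4^{-t}\mathrm{Id})^{-1}.$$

*Then $\|Z-UY^T\|\le5K\sqrt t\,\delta$. Computing $U$ and $Y$ takes $O(s^\omega\log t)$ steps, of which at most $2s$ are reciprocals of numbers in $[2^{-Ct},2^{Ct}]$.*

**Proof.** The cost follows from repeated squaring and the bounds $\|F\|\le1$ and $\|R\|\le\gamma$.

Write $UY^T=ZP$ with $P=Y(Y^TY+4^{-t}\mathrm{Id})^{-1}Y^T$. The singular value decomposition of $Y$ shows that

$$0\le P\le\mathrm{Id},\qquad\|(\mathrm{Id}-P)Y\|\le2^{-t-1}.\tag{9}$$

Let $j\le k$ be the number of singular values of $Z$ above $\delta$. If $j=0$, the claim follows from (9). Otherwise, let $W=(w_1,\dots,w_j)$ contain the corresponding right singular vectors.

*A lower bound for $R^T$ on the range of $W$.* By the Cauchy–Binet formula, the matrix of $j\times j$ minors of $Z^TZ$ has nonnegative entries. Its largest eigenvalue is simple because $\sigma_j>\sigma_{j+1}$. The associated eigenvector consists of the $j\times j$ minors of $W$, and by the Perron–Frobenius theorem its nonzero entries have the same sign.

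By Theorem 3(ii), each $w$ in the range of $W$ has at most $j-1$ sign changes. Place a half-integer root at each of them. This gives a polynomial $\pi(x)=\pm\prod_l(2x-2x_l-1)$ of degree less than $k$, with integers $1\le x_l<s$, such that $\pi(i)w(i)\ge|w(i)|$ for all $i$. Its coefficient vector has norm at most $\gamma$. Therefore

$$\gamma\|R^Tw\|\ge\sum_i\pi(i)w(i)\ge\|w\|.$$

So $W^TR$ has a right inverse of norm at most $\gamma$. For each $i\le j$ we obtain $z_i$ with

$$Rz_i=w_i+r_i,\qquad W^Tr_i=0,\qquad\|z_i\|\le\gamma,\qquad\|r_i\|\le\gamma^2.$$

*The error.* The eigenvalues of $F$ are $\phi_i=(\sigma_i^2/(\sigma_i^2+\delta^2))^t$. They are at most $2^{-t}$ for $i>j$. If $\sigma_i^2\ge2t\delta^2$, then $i\le j$, and Bernoulli's inequality gives $\phi_i\ge1/2$. For such $i$, the identity $\phi_iw_i=Yz_i-Fr_i$ and (9) yield

$$\|(\mathrm{Id}-P)w_i\|\le3\gamma^22^{-t}\le3\delta.$$

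These indices contribute at most $3K\sqrt k\,\delta$ to $\|Z(\mathrm{Id}-P)\|$. The others contribute at most $\sqrt{2t}\,\delta$. Since $k\le t$, the claim follows. ∎

**Lemma 14** (Steps 1 and 2). *There is a constant $b_0$ such that the following holds for $b\ge b_0$ and $1\le q\le2b$. A block program of length $O(b^\omega\log b)$, without reciprocals, computes data from which further block programs apply*

*(i) a matrix $\tilde G$ with $\|\tilde G-G\|\le4^{-b}$, in $O(b^2\log b)$ steps;*

*(ii) a matrix $S_q$ with $\|S^{-1/2}S_qS^{-1/2}-\mathrm{Id}\|\le2^{-q}$, in $O(b(q+\log b)\log b)$ steps.*

**Proof.** *Compression.* Compute $\Lambda_Q$ by Lemma 11. Starting from $(\partial Q,\partial Q)$, split each pair of arcs into four by bisection, unless it is separated or consists of single nodes. Any pair of length $s$ that arises has distance at most $12s$, so there are $O(b/s)$ such pairs.

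Keep the $O(b)$ entries belonging to pairs of single nodes that are not separated. To each separated pair apply Lemma 13 with

$$\delta=2^{-q}b^{-5},\qquad k=\min\{s,\lceil C\log(1/\delta)\rceil\}.$$

Its hypotheses hold by Theorem 3(i) and Lemma 12, and $t=O(b\log b)$. This takes $\sum_s(b/s)O(s^\omega\log b)=O(b^\omega\log b)$ steps.

Summing the errors over the $O(b)$ pairs, we obtain $\tilde\Lambda_Q$ with $\|\tilde\Lambda_Q-\Lambda_Q\|\le Cb^2\delta$. Applying it costs $O(b(q+\log b))$ steps for each of the $O(\log b)$ arc lengths.

*Removing reciprocals.* For $a\in[2^{-\lambda},2^{\lambda}]$, the iteration $x_0=2^{-\lambda}$, $x_{i+1}=x_i(2-ax_i)$ satisfies

$$0\le1-ax_i=(1-ax_0)^{2^i}\le\exp(-2^{i-2\lambda}).$$

For any fixed $C'$, it therefore approximates $1/a$ within $2^{-b^{C'}}$ in $O(\lambda+\log b)$ steps.

Consider the computation above in one block, followed by the application of $G_Q$ and $\tilde\Lambda_Q$ to all unit vectors. It has $b^{O(1)}$ steps. All its values, including the reciprocals, are bounded by $2^{b^{O(1)}}$. This holds for the matrices in Lemmas 11 and 13 and in their inversions, and a recursive bilinear product creates only polynomially larger values. Each step therefore amplifies small errors by a factor of at most $2^{b^{O(1)}}$.

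For $C'$ large enough, it follows by induction that the arguments of the reciprocals change by at most a factor of two. Moreover, $G_Q$ and $\tilde\Lambda_Q$ change by at most $4^{-b}b^{-5}\le\delta$.

There are $O(b^2)$ reciprocals with $\lambda=O(\log b)$, and $O(b\log b)$ with $\lambda=O(b\log b)$. The additional cost is $O(b^2\log^2b)=O(b^\omega)$. This proves (i).

*The energy norm.* Let $\Pi$ subtract the mean on $\partial Q$, so that $\Lambda_Q=\Pi\Lambda_Q\Pi$. Define $S_q$ by assembling $\Pi\tilde\Lambda_Q\Pi$ in place of $\Lambda_Q$ in (3). The Poincaré inequality on the cycles $\partial Q$ and the first sum in (3) give

$$\sum_Q\|\Pi v|_{\partial Q}\|^2\le Cb^2\|v\|_S^2.\tag{10}$$

Hence $|w^T(S_q-S)v|\le Cb^4\delta\|v\|_S\|w\|_S$. This proves (ii) when $b_0$ is large enough. ∎

**Lemma 15** (Step 3). *There are constants $m_0,q_0,b_0$ such that, for $b\ge b_0$ and $0\le j\le\log b$,*

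$$\eta_j:=\|\mathrm{Id}-S^{1/2}X_jS^{1/2}\|\le2^{-2^j-1}.$$

*Given the data of Lemma 14, applying $X_j$ takes $O(2^jb\log^2b)$ block steps, together with convolutions on coarser grids that have $O(2^jL)$ weights and cost $O(2^jN/b^2)$ operations.*

**Proof.** Write

$$\hat X_j=S^{1/2}X_jS^{1/2},\qquad \hat{\mathcal C}=S^{1/2}\mathcal C_\Sigma S^{1/2},\qquad \hat S_q=S^{-1/2}S_qS^{-1/2}.$$

By Theorem 2, (2) and (4), the spectrum of $\hat{\mathcal C}$ lies in $[c_1/(c_2K),1]$. If $\hat S_{q_0}$ were the identity, we would have $\mathrm{Id}-\hat X_0=(\mathrm{Id}-\hat{\mathcal C})^{m_0}$. Choose $m_0$ so that this has norm at most $1/8$. Since $\hat X_0$ is a fixed polynomial in $\hat{\mathcal C}$ and $\hat S_{q_0}$, a constant $q_0$ ensures $\eta_0\le1/4$. Enlarge $b_0$ so that all $q_j\le2b$.

By (5),

$$\mathrm{Id}-\hat X_j=(\mathrm{Id}-\hat X_{j-1})^2+\hat X_{j-1}(\hat S_{q_j}-\mathrm{Id})\hat X_{j-1}.$$

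Induction gives $\eta_j\le\eta_{j-1}^2+2\cdot2^{-q_j}\le2^{-2^j-1}$.

Next consider the cost of $\mathcal C_\Sigma$. On the levels $\ell\ge L-\log b$, the block sides are mesh lines, so hat functions centred off $\Sigma$ vanish on $\Sigma$. The transfers between these levels thus reduce to linear interpolation along block sides and its transpose. They take $O(b)$ block steps in total. The coarser levels need $O(L)$ weights and $O(N/b^2)$ operations.

Finally, $X_j$ calls $X_0$ exactly $2^j$ times, and it calls $S_{q_i}$ exactly $2^{j-i}$ times for $1\le i\le j$. The number of block steps is at most

$$C\sum_{i=0}^j2^{j-i}\,b\,(2^i+\log b)\log b\le C2^jb\log^2b.\qquad∎$$

### A.3 Assembling the solvers

In both theorems we may assume that $h$ is small. Otherwise $N$ and $\log(1/\varepsilon)$ are bounded, and a bounded number of Richardson steps suffices.

**Proof of Theorem 6.** Let $b$ be the least power of two that is at least $\max\{b_0,\nu^{1/(\omega-1)}\}$. Then $b\le1/h$ and $b=O(\nu)$.

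If $\tilde G$ were equal to $G$, then (4) and Lemma 15 would give $\|A^{1/2}(B-A^{-1})A^{1/2}\|\le2^{-b-1}$. By (10), $\|E_0v\|_A\le Cb\|v\|_S$. By Lemma 14, $\|A^{1/2}(\tilde G-G)A^{1/2}\|\le8K4^{-b}$. Inserting these bounds in (6), and enlarging $b_0$ if necessary, we get

$$\|\mathrm{Id}-A^{1/2}BA^{1/2}\|\le2^{-b-1}+Cb\,4^{-b}\le2^{-b}.$$

We have $|\cdot|_1\le\|\cdot\|_A$ and $\|A^{-1}\mathbf f\|_A\le\|\mathbf f\|_*$. Hence $\lceil(\nu+1)/b\rceil=O(\nu/b)$ repetitions of Step 4 reduce the error to $\varepsilon/2$.

Lemma 14 is used for $1+\log b$ values of $q$. Each repetition of Step 4 takes $O(b^2\log^2b)$ block steps. The total length is therefore

$$T=O\big((b^\omega+\nu b)\log^2b\big)=O(\nu^{2-\beta}\log^2\nu),\qquad T/b^2=O(\nu^\beta\log^2\nu).$$

The coarser grids add $O(\nu L)$ weights and $O(\nu N/b^2)$ operations. Lemma 10 completes the proof. ∎

**Proof of Theorem 8.** *A Poisson solver of linear cost.* Let $\kappa\equiv1$. Choose a power of two $b$ of order $L\log^2L$, and put $j=\lceil\log L\rceil$. The data of Lemma 14 are now the same constants in every block, so we store them as weights. By Lemma 15, $X_j$ takes $O(b^2)$ block steps.

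We apply $G_Q$ exactly by marching. The columns $u_i\in\mathbb R^{b-1}$ of the solution in a block satisfy

$$u_0=0,\qquad u_{i+1}=\operatorname{tridiag}(-1,4,-1)\,u_i-u_{i-1}-\mathbf f_i.$$

Thus $u_b=\Theta u_1+y$, where $\Theta$ is a fixed matrix and $y$ is found by one sweep with $u_1=0$. Uniqueness for the Dirichlet problem shows that $\Theta$ is invertible. A second sweep with $u_1=-\Theta^{-1}y$ gives the solution, in $O(b^2)$ steps overall.

By (4), the matrix $B_{\mathbf 1}=G+EX_jE^T$ satisfies $|v-B_{\mathbf 1}A_{\mathbf 1}v|_1\le h|v|_1$. It costs $O(N)$ operations and $O(L^2\log^4L)$ weights.

*A two-grid iteration.* Now let $\kappa$ be Hölder continuous. Put $\ell=\lceil L/2\rceil$ and $H=2^{-\ell}$. At all nodes of level $\ell$, approximate $1/\kappa$ within $H$ by Newton's iteration. Let $\mu$ be the piecewise linear interpolant of these values. Then

$$|1-\kappa\mu|\le CH^\alpha,\qquad|\nabla\mu|\le CH^{\alpha-1}.$$

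One iteration consists of the update $u\leftarrow u+B_{\mathbf 1}(\mu\odot(\mathbf f-Au))$, where $\odot$ is the nodal product, followed by the Galerkin correction in $V_\ell$.

The coarse matrix again has the form (2), and its edge weights are obtained by strided convolutions [HGE, Lemma 15]. By Theorem 2, $O(L)$ preconditioned Richardson steps compute the correction with relative error $h$. They need $O(L^2)$ weights and $O(LH^{-2})=O(N)$ operations.

Let $d$ be the error before the iteration, and set $z=d-A_{\mathbf 1}^{-1}(\mu\odot Ad)$. For $w\in V_L$, the discrete product rule and $h^2\sum_xw(x)^2\le C\|w\|_{L^2}^2$ give

$$w^TA_{\mathbf 1}z=\sum_e\big(\nabla_ew-c_e\nabla_e(\mu\odot w)\big)\nabla_ed\le CH^\alpha\big(|w|_1+H^{-1}\|w\|_{L^2}\big)|d|_1.$$

The choice $w=z$ yields $|z|_1\le CH^{\alpha-1}|d|_1$.

Next let $w$ be $z$ minus its $|\cdot|_1$-orthogonal projection onto $V_\ell$. Then $w^TA_{\mathbf 1}z=|w|_1^2$. The Aubin–Nitsche estimate for the Laplacian on the square gives $\|w\|_{L^2}\le CH|w|_1$. Hence $\operatorname{dist}(z,V_\ell)\le CH^\alpha|d|_1$.

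The actual error $z'$ after the update satisfies $|z'-z|_1\le h|d-z|_1$. By Céa's lemma and $h\le H\le h^{1/2}$, the error after the coarse correction is at most

$$C\big(\operatorname{dist}(z',V_\ell)+h|z'|_1\big)\le CH^\alpha|d|_1\le h^{\alpha/3}|d|_1.$$

Thus $\lceil3r/\alpha\rceil+1$ iterations give error at most $h^r/2$, and Lemma 10 applies. ∎

### A.4 The lower bound for Galerkin schemes

**Proof of Proposition 5.** *A perturbation that the coarse matrices do not see.* Let $g\in V_L$ equal $6$ at each interior node $z\in4\mathbb Z^2$, equal $-1$ at the six mesh neighbours of each such node, and vanish at all other nodes.

The integral of $g$ over a triangle of level $L-1$ is proportional to the sum of its vertex values plus three times the sum of its edge midpoint values. This sum is always zero. Hence the coefficients

$$\kappa_t=\bar\kappa(1+tg),\qquad\bar\kappa=(1+K)/2,\qquad|t|\le t_0,$$

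all have the same coarse matrices. They take values in $[1,K]$ for some $t_0=t_0(K)\in(0,1/12]$. The output of the scheme is therefore a polynomial in $t$ of degree at most $m$.

Let $A_g$ be the stiffness matrix with coefficient $g$, and put $v=A_{\mathbf 1}^{-1}\mathbf f$. Diagonalizing $A_g$ relative to $A_{\mathbf 1}$ gives

$$\Phi(t):=\bar\kappa\,\mathbf f^TA^{-1}\mathbf f=\sum_i\frac{a_i}{1+t\lambda_i},$$

where $|\lambda_i|\le6$, $a_i\ge0$, $\sum_ia_i=\|\mathbf f\|_*^2\le1$ and $\sum_ia_i\lambda_i^2=\|A_gv\|_*^2$.

*The solution does see it.* We claim that $\|A_gv\|_*\ge c$. Let $\varphi_z$ be the hat function at $z+(1,0)$. Then $\int g\nabla\varphi_z=h\xi$ for a fixed vector $\xi$. The edge weights of $g$ to the left and right of that node are $4/3$ and $-1/3$. So $\xi_1=5/3\ne0$.

Let $u_0\in H_0^1(D)$ solve $-\Delta u_0=1$. It is smooth and positive in $D$, and $|u_0-v|_1\le Ch$. Since it vanishes on $\partial D$, we have $\xi\cdot\nabla u_0\ge c$ on some closed disc in $D$. Let $w$ be the sum of the $\varphi_z$ with $z\in4\mathbb Z^2$ and $hz$ in this disc. Then $|w|_1\le C/h$, and for small $h$,

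$$w^TA_gv=\sum_z\big(h\,\xi\cdot\nabla u_0(hz)+O(h^2)\big)+O(1)\ge c/h.$$

This proves the claim.

*The degree must be large.* Let $k\in\{m+1,m+2\}$ be even. Hölder's inequality gives $\sum_ia_i\lambda_i^k\ge c^k$, so $\Phi^{(k)}\ge k!\,2^{-k-1}c^k$ on $[-t_0,t_0]$.

By assumption, $\Phi$ is within $K\varepsilon$ of a polynomial of degree at most $m$. The $k$-th difference with step $2t_0/k$ annihilates that polynomial. Therefore

$$(2t_0/k)^k\,k!\,2^{-k-1}c^k\le2^kK\varepsilon.$$

Since $k!\ge(k/e)^k$, we get $\varepsilon\ge2^{-Ck}\ge2^{-C(m+2)}$, as required. ∎
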